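# List Decoding Does Not Imply Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign matrix with the restricted isometry property (RIP) of order $1/\epsilon^2$ yields a binary code that is list decodable at radius $1/2-O(\epsilon)$ with lists of size $O(1/\epsilon^2)$. Cheraghchi asked in 2011 whether the converse holds. We show that it fails by the largest possible margin, up to constants.

For every fixed $\gamma\in(0,1/2]$ and all small $\epsilon\ge C_\gamma\sqrt{(\ln n)/n}$, there are codes of length $n$, size $N$ and rate close to capacity that have this list size, but for which no linear image of any subcode of size $N^\gamma$ has RIP of order beyond $O_\gamma(1/\epsilon)$. Minimum distance alone already gives order $\Omega(1/\epsilon)$. For fixed $\epsilon$ and large $n$, there are also linear codes of rate $\Omega(\epsilon^2)$ with this behavior under diagonal maps.

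We further show that a nonlinear reduction that applies one fixed map to each codeword needs $\Omega(Ln)$ rows to reach order $L\le n$. On the positive side, an average distance of $1/2-\eta/4$ among every $T$ codewords, for a single $T$ with $2/\eta\le T\le N^{\gamma/16}$, gives RIP of order $\Omega_\gamma(1/\eta)$ on a subcode of size $N^{1-\gamma}$.

## I. Introduction

Compressed sensing asks for matrices with few rows that nearly preserve the length of every $L$-sparse vector. List decoding asks for large codes that have few words in every Hamming ball. Random choices solve both problems. They give RIP matrices with $N$ columns and $O(L\log N)$ rows, and binary codes of rate $\Omega(\epsilon^2)$ with lists of size $O(1/\epsilon^2)$ at radius $1/2-\epsilon$. Explicit constructions fall short in both cases; see [2], [13] for matrices and [10], [19] for codes.

Cheraghchi [5] connected the two problems through the *$L$-wise distance* of a code, the least average distance among $L$ of its words. He showed that RIP of order $L$ gives $L$-wise distance $1/2-O(1/L)$, which in turn gives list decodability at radius $1/2-O(1/\sqrt L)$. He then asked whether list decodability at all radii up to this one implies RIP of order $\Omega(L)$ [5, Section VI]. A positive answer would make the two construction problems essentially equivalent. His partial converse recovers average distance $1/2-O(\epsilon)$ from radius $1/2-\epsilon$, whereas the equivalence needs $1/2-O(\epsilon^2)$.

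The forward implication was used to study random linear codes in [6]. Wootters [18] then obtained rate $\Omega(\epsilon^2)$ for these codes by replacing RIP with an $\ell_1$ estimate. Błasiok et al. [1] showed that the corresponding matrices need $\Omega(L\log L\log(N/L))$ rows for RIP in a wide range of parameters. These are the closest earlier results. They exhibit a logarithmic gap, and they leave open whether a list-decodable code always gives RIP of nearly the right order, perhaps after some modification. A related gap between RIP and the null space property appears in [4].

In this work we show that the gap is polynomial and survives broad classes of modifications. Below, $\gamma\in(0,1/2]$ is fixed.

1. **Subcodes and linear maps.** For small $\epsilon$ with $\epsilon^2n\ge C_\gamma\ln n$, there is a code of rate close to capacity that meets the hypothesis of the question with $L=\Theta(1/\epsilon^2)$. Every linear image of every subcode of size $N^\gamma$ has RIP order only $O_\gamma(1/\epsilon)$ (Theorem 5). This bound is tight.
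2. **Linear codes.** For fixed $\epsilon$ and large $n$, the same gap occurs for linear codes of rate $\Omega_\gamma(\epsilon^2)$, with the maps restricted to puncturing and reweighting coordinates (Theorem 9).
3. **Nonlinear maps.** Suppose that one map, applied to each codeword separately, turns all optimal list-decodable codes into RIP matrices of order $L\le n$. If $\epsilon$ is small and $\epsilon^2n\ge C\ln n$, it needs $\Omega(Ln)$ rows, as many as an RIP matrix on all $2^n$ words (Theorem 11).
4. **A converse that does hold.** Average distance at a single list size, which may be a small power of $N$, gives two-sided RIP on a subcode of size $N^{1-\gamma}$, with no logarithmic loss (Corollary 13).

Our constructions are probabilistic, and we do not solve either explicit construction problem. The negative results apply to the classes of reductions just described.

The paper proceeds as follows. Section II gives the definitions. Sections III, IV and V prove the three negative results, and Section VI proves the positive one. Section VII lists open questions.

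### A. Notation

Binary words are vectors in $\{-1,1\}^n$. For a code $\mathcal C$, the matrix $\mathsf{Sph}(\mathcal C)$ has columns $c/\sqrt n$ for $c\in\mathcal C$. The *coherence* of $\mathcal C$ is the maximum of $|\langle c,c'\rangle|/n$ over distinct codewords. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

All matrices are real. The negative results extend to complex matrices by identifying $\mathbb C^m$ with $\mathbb R^{2m}$.

## II. Combinatorics of List Decoding and RIP

**Definition 1.** A matrix $M$ has *RIP of order $L$ with constant $\alpha$* if
$$(1-\alpha)\|x\|\le\|Mx\|\le(1+\alpha)\|x\|$$
for all $x$ with at most $L$ nonzero entries. Its *distortion* $\kappa_L(M)$ is the ratio of the largest to the smallest value of $\|Mx\|^2$ over such unit vectors. The distortion is infinite if the smallest value is zero.

RIP with a fixed constant $\alpha<1$ implies bounded distortion.

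**Definition 2.** A code is *$(K,\epsilon)$-decodable* if, for every $\eta\in[\epsilon,1/2]$, each Hamming ball of radius $(1/2-\eta)n$ contains at most $K/\eta^2$ codewords.

In these terms, the question of [5] is whether $(O(1),\epsilon)$-decodability gives RIP of order $\Omega(1/\epsilon^2)$.

If $t$ words $c_1,\dots,c_t$ lie in a ball of radius $(1/2-\eta)n$, then taking inner products with its center gives
$$\|c_1+\dots+c_t\|_1\ge 2\eta nt.\tag{1}$$

**Definition 3** ([5]). The *$t$-wise distance* of a code is the minimum, over sets of $t$ codewords, of their average pairwise relative distance.

If $t$ words have average relative distance $\delta$, then
$$\frac{\|c_1+\dots+c_t\|^2}{nt^2}=\frac1t+\Big(1-\frac1t\Big)(1-2\delta).\tag{2}$$

The following standard observation is the baseline for our results.

**Proposition 4.** *Every $(K,\epsilon)$-decodable code $\mathcal C$ has a subcode of size at least $\epsilon^2|\mathcal C|/(2K)$ whose embedding has RIP of order $\lfloor1/(4\epsilon)\rfloor$ with constant $1/2$.*

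*Proof.* Repeatedly keep a word $c$ and remove from consideration all words $c'$ with $|\langle c,c'\rangle|\ge2\epsilon n$. Each step removes at most $2K/\epsilon^2$ words. The kept words have coherence at most $2\epsilon$, and Gershgorin's theorem finishes the proof. ∎

## III. From List Decoding to RIP

In this section we show that Proposition 4 cannot be improved, even if we discard most of the code and then apply an arbitrary linear map.

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ such that, for every $\gamma\in(0,1/2]$, there are $c_\gamma,C_\gamma>0$ with the following property. Suppose $n\ge2$, $0<\epsilon\le\epsilon_0$ and $\epsilon^2n\ge C_\gamma\ln n$. Then there is a code $\mathcal C$ of length $n$ and size*
$$N=\lfloor\exp(2(1-\gamma)\epsilon^2n)\rfloor$$
*such that:*

*(a) $\mathcal C$ is $(1/\gamma,\epsilon)$-decodable and has coherence at most $5\epsilon$.*

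*(b) For every $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge N^\gamma$, every matrix $P$ with $n$ columns, and every $L\le n$,*
$$\kappa_L\big(P\cdot\mathsf{Sph}(\mathcal C')\big)\ge c_\gamma\,\epsilon L.$$

The list-decoding capacity at radius $1/2-\epsilon$ is $2\epsilon^2+O(\epsilon^4)$ nats per symbol. The code therefore attains essentially a $1-\gamma$ fraction of capacity. At order $L=\Theta(1/\epsilon^2)$ its distortion is $\Omega(\sqrt L)$, so the question of [5] has a negative answer. The matrix $P$ may depend on the subcode and may have any number of rows.

The idea is to make many codewords agree on a block containing a $\Theta(\epsilon)$ fraction of the coordinates. Such a block moves the decoding radius by only $O(\epsilon)$. However, it contributes $\Theta(\epsilon)$ to the quadratic quantity in (2), where RIP of order $1/\epsilon^2$ allows only $O(\epsilon^2)$.

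### A. The construction

We use a concatenated code with independent random inner codes. Codes of this general kind are known to achieve list-decoding capacity [11]. We need a particular outer rate and optimal list sizes, so we give a direct analysis.

Set
$$k=\ln N,\quad h=\lceil8/\gamma\rceil,\quad b=\Big\lceil\frac{8h}{\gamma\epsilon}\Big\rceil,\quad q=\lceil N^{\gamma/2}\rceil,\quad T=n^2.$$
By taking $C_\gamma$ large, we may assume that $n$ is large and that
$$b\le n,\qquad N^{\gamma/4}\ge n^4,\qquad \epsilon^2n/2\le k\le2\epsilon^2n.\tag{3}$$

Partition the coordinates into $b$ blocks of size at most $2n/b$. For each message $x\in[N]$ and block $j$, choose a symbol $a_j(x)\in[q]$. For each block $j$ and symbol $a$, choose a sign pattern $w_j(a)$ on that block. All choices are uniform and independent. The codeword $c_x$ equals $w_j(a_j(x))$ on block $j$.

For a set $S$ of messages, call $(x,j)$ a *repetition* if $x\in S$ and $a_j(x)=a_j(x')$ for some $x'<x$ in $S$.

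**Lemma 6.** *With probability $1-o(1)$, every set of $t$ messages, $1\le t\le T$, has fewer than $ht$ repetitions.*

*Proof.* Expose the symbols of the set in order. Given the past, each is a repetition with probability at most $T/q$. By (3), the probability of $ht$ repetitions is at most
$$\binom{bt}{ht}(T/q)^{ht}\le(ebT/q)^{ht}\le N^{-\gamma ht/4}\le N^{-2t}.$$
Sum over the at most $N^t$ sets, and then over $t$. ∎

Fix symbols with this property. For $|S|=t\le T$, let $C_S$ be the $n\times t$ matrix with columns $c_x$, $x\in S$. Form $G_S$ by replacing the block of every repetition with new independent random signs. The entries of $G_S$ are independent uniform signs, and
$$C_S\text{ and }G_S\text{ differ in at most }2hnt/b\le\gamma\epsilon nt/4\text{ entries}.\tag{4}$$

**Lemma 7.** *Part (a) of Theorem 5 holds with probability $1-o(1)$.*

*Proof.* Put $\tau_t=\sqrt{2k/n+2/t}$. For a fixed sign vector $y$, the quantity $\langle y,G_S\mathbf 1\rangle$ is a sum of $nt$ independent signs. Hoeffding's inequality and a union bound over $y$ give
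$$\Pr\big[\|G_S\mathbf 1\|_1\ge\tau_tnt\big]\le2^ne^{-kt-n}.$$
The sum over all $S$ with $|S|\le T$ is at most $T(2/e)^n=o(1)$. Assume that none of these events occurs.

If $t\le T$ codewords lie in a ball of radius $(1/2-\eta)n$, then (1) and (4) give $2\eta\le\tau_t+\gamma\epsilon/2$. For $\eta\ge\epsilon$ this implies
$$(2-\gamma/2)^2\eta^2\le4(1-\gamma)\eta^2+2/t,$$
and hence $t\le1/(\gamma\eta^2)$. Since $T\ge1+1/(\gamma\epsilon^2)$, no ball contains more than this many words.

For $|S|=2$, the columns of $G_S$ have inner product exceeding $4\epsilon n$ in absolute value with probability at most $2e^{-8\epsilon^2n}\le2N^{-4}$. A union bound and (4) give coherence at most $5\epsilon$. In particular, the codewords are distinct. ∎

### B. Linear maps

A linear map might try to hide the blocks by amplifying directions in which the subcode barely varies. The next lemma shows that there are few such directions.

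We use the following consequence of the Hanson–Wright inequality [17, Theorem 2.1]. If $\|B\|\le1$ and $g$ has independent uniform sign entries, then
$$\Pr\big[\,\big|\|Bg\|-\|B\|_F\big|>u\,\big]\le2e^{-c_0u^2},\tag{5}$$
where $c_0>0$ is absolute.

Let $K_0=\max(32,384/c_0)$, $\epsilon_0=1/(2K_0)$ and $D=\lceil K_0\epsilon n\rceil$. Then $D\le n$ and $c_0D/64\ge3k$.

**Lemma 8.** *With probability $1-o(1)$, every set $S$ of at least $T$ messages and every orthogonal projection $\Pi$ of rank $D$ satisfy*
$$\frac D4\le\frac1{|S|}\sum_{x\in S}\|\Pi c_x\|^2\le2D.$$

*Proof.* By averaging over subsets, it suffices to treat $|S|=T$. Put $u=\sqrt{DT}/8$. For fixed $S$ and $\Pi$, apply (5) to the direct sum of $T$ copies of $\Pi$. This gives
$$\Pr\big[\,\big|\|\Pi G_S\|_F-\sqrt{DT}\big|>u\,\big]\le2N^{-3T}.$$

The projections of rank $D$ have a $1/(8\sqrt n)$-net in operator norm of size at most $(1+16\sqrt n)^{n^2}\le N^T$. There are at most $N^T$ sets $S$. With probability $1-o(1)$, the deviation is therefore at most $u$ for all $S$ and all $\Pi$ in the net.

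By (4), $\|C_S-G_S\|_F\le\sqrt{\epsilon nT/2}\le u$. Passing from the net to an arbitrary projection changes $\|\Pi C_S\|_F$ by at most $\sqrt T/8\le u$. Hence $\|\Pi C_S\|_F$ lies between $\frac58\sqrt{DT}$ and $\frac{11}8\sqrt{DT}$. ∎

*Proof of Theorem 5.* Fix a code satisfying Lemmas 7 and 8. It remains to prove (b).

If some $Pc$ with $c\in\mathcal C'$ vanishes, or two values of $\|Pc\|^2$ have ratio at least $n$, there is nothing to prove. Otherwise, group the words by dyadic ranges of $\|Pc\|^2$ and rescale $P$. This gives a subcode $\mathcal C''\subseteq\mathcal C'$ with
$$|\mathcal C''|\ge N^\gamma/n\ge n^3N^{3\gamma/4},\qquad 1\le\|Pc\|^2\le2\quad(c\in\mathcal C'').$$

We will find at least $n$ words of $\mathcal C''$ whose images have a mean $v$ with $\|v\|^2=\Omega_\gamma(\epsilon)$. This suffices. Indeed, the $L$ of these images that have the largest inner products with $v$ have a sum of norm at least $L\|v\|$. The distortion is then at least $L\|v\|^2/2$.

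Expectations below are over a uniform $c\in\mathcal C''$. Let $\Sigma=\mathbb E\,cc^{\mathsf T}$, and let $\Delta$ be its block-diagonal part. Define two subspaces:

- $U_-$ is spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/4$.
- $U_+$ is spanned by the eigenvectors of $\Delta$ with eigenvalue above $2$.

Lemma 8 gives $\dim U_-<D$. The matrix $\Delta$ has an orthonormal eigenbasis in which each vector is supported on one block. The quadratic forms of $\Delta$ and $\Sigma$ agree on such vectors, so Lemma 8 also gives $\dim U_+<D$.

Let $V=P(U_-+U_+)$, so that $\dim V\le2D$, and let $\Pi_V$ be the orthogonal projection onto $V$.

*Case 1: $\mathbb E\|\Pi_VPc\|^2\ge1/2$.* At least an eighth of the words satisfy $\|\Pi_VPc\|\ge1/2$. Let $g$ be a standard Gaussian vector in $V$, and put $\tau=\sqrt{\gamma k/4}\ge2$. For each of these words,
$$\Pr[\langle g,Pc\rangle\ge\tau/2]\ge e^{-\tau^2}=N^{-\gamma/4}.$$
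Also, $\Pr[\|g\|^2>10D]\le e^{-2D}\le1/N$. Hence some $g$ with $\|g\|^2\le10D$ satisfies $\langle g,Pc\rangle\ge\tau/2$ for at least $|\mathcal C''|N^{-\gamma/4}/16\ge n$ words. Their images have a mean $v$ with
$$\|v\|^2\ge\frac{\gamma k}{160D}=\Omega_\gamma(\epsilon).$$

*Case 2: $\mathbb E\|\Pi_VPc\|^2<1/2$.* Put $P'=(I-\Pi_V)P$ and $\sigma=\mathbb E\|P'c\|^2\ge1/2$. Let $c^{(j)}$ agree with $c$ on block $j$ and vanish elsewhere. Since $P'$ vanishes on both $U_+$ and $U_-$,
$$\sum_j\mathbb E\|P'c^{(j)}\|^2=\operatorname{tr}(P'\Delta P'^{\mathsf T})\le2\|P'\|_F^2\le8\operatorname{tr}(P'\Sigma P'^{\mathsf T})=8\sigma.$$

Let $m_j=\mathbb E[P'c\mid c^{(j)}]$. By Cauchy–Schwarz,
$$\sigma=\sum_j\mathbb E\langle m_j,P'c^{(j)}\rangle\le\Big(8\sigma\sum_j\mathbb E\|m_j\|^2\Big)^{1/2}.$$
Thus $\mathbb E\|m_j\|^2\ge1/(16b)$ for some $j$.

The value of $c^{(j)}$ divides $\mathcal C''$ into at most $q$ classes. Classes with fewer than $n$ words contribute at most $2qn/|\mathcal C''|\le1/(32b)$ to this expectation. So some class with at least $n$ words has $\|m_j\|^2\ge1/(32b)$. On that class, $m_j$ is an orthogonal projection of the mean $v$ of $Pc$. Therefore $\|v\|^2\ge1/(32b)=\Omega_\gamma(\epsilon)$. ∎

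The code also shows that the partial converse in [5] is tight up to constants in its distance bound. At least $N/q$ codewords agree on the largest block. By (2), the $t$-wise distance is at most $1/2-1/(4b)=1/2-\Omega_\gamma(\epsilon)$ whenever $2b\le t\le N/q$.

## IV. Linear Codes

The applications in [6], [18] concern linear codes, so it is natural to ask whether linearity restores the converse. It does not.

**Theorem 9.** *For every $\gamma\in(0,1/2]$ there are $K,c_\gamma>0$ with the following property. For every fixed $\epsilon\in(0,1/2)$ and all sufficiently large $n$, there is a linear $(K,\epsilon)$-decodable code $\mathcal C$ of length $n$ and rate at least $c_\gamma\epsilon^2$ such that*
$$\kappa_L\big(P\cdot\mathsf{Sph}(\mathcal C')\big)\ge c_\gamma\epsilon L$$
*for every subcode $\mathcal C'$ of size at least $|\mathcal C|^\gamma$, every diagonal matrix $P$, and every $L\le n$.*

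We use the discrete Brascamp–Lieb inequality [7] in its entropy form. Its use together with subspace designs is due to Brakensiek, Chen, Dhar and Zhang [3].

**Lemma 10** ([3], [7]). *Let $E_1,\dots,E_b$ be linear maps on a finite-dimensional space $V$ over $\mathbb F_2$, and let $a>0$. Suppose that $a\dim W\le\sum_j\dim E_j(W)$ for every subspace $W$ of $V$. Then $aH(X)\le\sum_jH(E_jX)$ for every random variable $X$ on $V$.*

*Proof of Theorem 9.* Put $h=\lceil4/\gamma\rceil$ and $\theta=\epsilon/B$. Here $B\ge8h$ is a sufficiently large absolute multiple of $h$. Set
$$k=\lfloor\theta^2n\rfloor,\quad s=\lfloor\gamma k/2\rfloor,\quad b=\lceil1/\theta\rceil,\quad R=\lfloor\theta^{-2}\rfloor+1.$$

*The outer code.* Choose independent uniform linear maps $E_1,\dots,E_b:\mathbb F_2^k\to\mathbb F_2^s$. For a fixed subspace $W$ of dimension at most $R$, the probability that $\dim(W\cap\ker E_j)\ge d$ is at most $2^{-(s-R)d}$. Consequently,
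$$\sum_j\dim(W\cap\ker E_j)\le h\dim W\quad\text{whenever }\dim W\le R,\tag{6}$$
except with probability at most $\sum_{r=1}^R2^{kr}(R+1)^b2^{-(s-R)hr}=o(1)$. Fix maps satisfying (6).

*The inner codes.* Divide the coordinates into $b$ blocks of size at most $2n/b$. For coordinate $i$ in block $j$, choose an independent uniform $z_i\in\mathbb F_2^s$ and set
$$c_x(i)=(-1)^{z_i\cdot E_jx}.$$
By (6), a nonzero message is killed by at most $h$ of the maps. Its codeword is therefore the all-ones vector with probability at most $2^{-n/2}$. So the encoding is injective with probability $1-o(1)$.

*List decoding.* Let $S$ consist of $t$ messages, where $2\le t\le R$. Let $m_j(x)$ be the number of $x'\in S$ with $E_jx'=E_jx$. Apply Lemma 10 on the span of $S$, with $a=b-h$ and $X$ uniform on $S$. It gives $\sum_jH(X\mid E_jX)\le h\log_2t$. Hence, for uniform $j\in[b]$ and $x\in S$,
$$\mathbb E\log_2m_j(x)\le h\theta\log_2t.$$
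Markov's inequality and the bound $\log_2t\le3t^{1/4}$ yield
$$\Pr[m_j(x)\ge2]\le3h\theta t^{1/4},\qquad\Pr[m_j(x)>t^{1/4}]\le4h\theta.$$

For a coordinate $i$ in block $j$, split $\sum_{x\in S}c_x(i)$ according to whether $m_j(x)\le t^{1/4}$. By orthogonality of characters, the part with small $m_j(x)$ has second moment equal to the sum of those $m_j(x)$. Bound the other part by its number of terms. Averaging over blocks gives
$$\mathbb E\Big\|\sum_{x\in S}c_x\Big\|_1\le2n\Big(\sqrt{t+3h\theta t^{3/2}}+4h\theta t\Big)=O(h)\,n(\sqrt t+\theta t).$$

To make this estimate uniform in $S$, we follow Wootters [18]. Let
$$Z=\max_{S\ne\emptyset}\frac1{|S|}\Big(\Big\|\sum_{x\in S}c_x\Big\|_1-\mathbb E\Big\|\sum_{x\in S}c_x\Big\|_1\Big).$$
Singletons show that $Z\ge0$. The coordinates are independent, so symmetrization and the contraction principle [14, Theorem 4.12] give
$$\mathbb EZ\le4\,\mathbb E\max_x\Big|\sum_i\xi_ic_x(i)\Big|=O(\sqrt{nk})=O(\theta n),$$
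where the $\xi_i$ are independent uniform signs.

By Markov's inequality and the choice of $B$, some injective encoding satisfies
$$\Big\|\sum_{x\in S}c_x\Big\|_1\le Bn(\sqrt t+\theta t)\qquad\text{for all }|S|=t\le R.$$
For $\eta\ge\epsilon=B\theta$, comparison with (1) gives $t\le B^2/\eta^2<R$. The code is therefore $(B^2,\epsilon)$-decodable.

*Distortion.* Let $P$ be diagonal and nonzero. Every word has $\|Pc\|^2=\|P\|_F^2$, and some block carries at least a $1/b$ fraction of $\|P\|_F^2$. At least $2^{\gamma k-s}\ge n$ words of $\mathcal C'$ agree on that block. The sum of any $L$ of them has an image of squared norm at least $L^2\|P\|_F^2/b$. So the distortion is at least $L/b$. ∎

## V. Nonlinear Reductions

Many standard operations on codes are not linear over the reals. Examples are concatenation and taking parities along expander walks. Each applies one fixed map to every codeword. We now consider all such maps, with no restriction on their complexity.

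**Theorem 11.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $n\ge2$ and $\epsilon>0$, and suppose that $\epsilon^2n\ge C_1\ln n$ and $C_1\epsilon\le\mu\le1/2$. Let $L$ be even with $2\le L\le n$, let $m\le c_1\mu^2nL$, and put $N=\lfloor e^{\epsilon^2n}\rfloor$.*

*For every map $\Phi:\{-1,1\}^n\to\mathbb R^m$, there is a $(3,\epsilon)$-decodable code $\mathcal C$, of size between $N$ and $2N$ and coherence at most $\mu$, such that the matrix with columns $\Phi(c)$, $c\in\mathcal C$, fails RIP of order $L$ with constant $1/2$.*

The proof rests on the fact that list decodability survives unions, at the cost of adding the list sizes.

*Proof.* Call a collection of words *good* if it is $(1,\epsilon)$-decodable. We first check that at most $N$ independent uniform words are good with probability $1-o(1)$.

A violation places $t$ words in a ball of radius $(1/2-\eta_t)n$, for some $t$, where $\eta_t=\max(\epsilon,t^{-1/2})$. The probability of this is at most
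$$\sum_tN^t2^ne^{-2\eta_t^2nt}\le\sum_t2^ne^{-n\max(1,\epsilon^2t)}\le(n+2)(2/e)^n.$$

Draw a pool of $Q=\lfloor e^{\mu^2n/8}\rfloor$ independent uniform words, and put $r=L/2$. For large $C_1$ we have $Q\ge N\ge L^4$. With positive probability, the following three statements hold:

- The pool has coherence at most $\mu$.
- Its first $N$ words form a good set $\mathcal C_0$.
- At least half of its $r$-subsets are good.

The first follows from Hoeffding's inequality and the third from Markov's inequality. Fix such a pool.

For a good $r$-subset $A$, write $\Phi(A)=\sum_{c\in A}\Phi(c)$. If $\|\Phi(A)\|>\frac32\sqrt r$, then $\mathcal C_0\cup A$ is the required code.

Otherwise, all these sums lie in a ball of radius $\frac32\sqrt r$. Cover it by $25^m$ balls of radius $\sqrt r/8$. One of them contains the sums of at least
$$\frac{(Q/r)^r}{2\cdot25^m}>2^rQ^{r/2}$$
good subsets. The inequality holds because $(\sqrt Q/L)^r\ge Q^{L/8}>2\cdot25^m$ when $c_1$ is small.

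At most $2^rQ^{r/2}$ subsets share more than $r/2$ words with a given one. Hence there are good subsets $A,A'$ with
$$|A\cap A'|\le r/2,\qquad\|\Phi(A)-\Phi(A')\|\le\sqrt r/4.$$
The vector $\mathbf 1_A-\mathbf 1_{A'}$ is $L$-sparse and has norm at least $\sqrt r$. It violates RIP for the code $\mathcal C_0\cup A\cup A'$, which is a union of three good sets. ∎

For fixed $\mu$, a successful map thus needs $m=\Omega(Ln)$ rows. This is tight, since $O(Ln)$ rows suffice for an RIP matrix with one column for every binary word. For $L\le1/\epsilon^2$, the bound is at least $\Omega(L^2\log N)$. Constructions from minimum distance already achieve that many rows [5], [16].

Theorem 5 allows subcodes, and Theorem 11 allows arbitrary maps. These two freedoms cannot be combined in a negative result. To see this, cover the cube by $e^{O(\epsilon^2n)}$ balls of radius $(1/2-\epsilon)n$. Let $\Phi$ send each word to the column of an optimal RIP matrix indexed by its nearest center. A $(K,\epsilon)$-decodable code has at most $K/\epsilon^2$ words for each center, and we may keep one of them. Such a map succeeds only because it already contains the desired matrix.

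## VI. From Average Distance to RIP

The route from average distance to RIP in [5] assumes two-sided bounds at every list size up to about the order. It also loses a logarithm when passing through flat RIP [2]. After passing to a subcode, a one-sided bound at a single list size is enough, and the logarithm disappears.

The hypothesis of the next theorem can be read as list decodability from *real-valued* received words.

**Theorem 12.** *Fix $\gamma\in(0,1/2]$, let $N$ be sufficiently large, and let $\eta\ge N^{-\gamma/16}$. Suppose that $u_1,\dots,u_N$ are unit vectors such that, for every unit vector $y$, at most $N^{\gamma/8}$ of them satisfy $|\langle u_i,y\rangle|>\sqrt\eta$.*

*Then, for every $\alpha\in(0,1)$, some set of at least $N^{1-\gamma}$ of these vectors forms a matrix with RIP of order*
$$L=\lfloor2^{-16}\gamma^2\alpha^2/\eta\rfloor$$
*and constant $\alpha$.*

We show that each minimal violation has a short description, and then remove all violations by random sampling. This follows the fingerprint method of Kleitman and Winston [12]; see [15] for its combination with sampling in Ramsey theory.

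*Proof.* We may assume $L\ge2$. As in Proposition 4, first keep at least $N^{1-\gamma/8}$ vectors whose pairwise inner products are at most $\sqrt\eta$ in absolute value. We work with these vectors only.

Let $E_S$ be the Gram matrix of a set $S$, minus the identity. Call $S$ *critical* if it is minimal among the nonempty sets satisfying
$$|S|\le L,\qquad\|E_S\|^2\ge\alpha^2|S|/L.$$
A collection with no critical subset has the required RIP.

*The eigenvector of a critical set is spread out.* Let $S$ be critical, of size $t\ge2$. Choose a unit eigenvector $x$ of $E_S$ whose eigenvalue $\lambda$ has $|\lambda|=\|E_S\|$. Setting $x_i$ to zero changes the quadratic form to $\lambda(1-2x_i^2)$. By minimality,
$$|\lambda|(1-2x_i^2)\le\|E_{S\setminus\{i\}}\|<|\lambda|\sqrt{1-1/t}.$$
It follows that $x_i^2\ge1/(4t)$, and so
$$|\lambda x_i|\ge\frac{\alpha}{2\sqrt L}\qquad(i\in S).\tag{7}$$

*A critical set has a short description.* Put $f=\gamma/16$, so that $L\le f^2\alpha^2/(256\eta)$. Include each element of $S$ in a random set $A$ independently with probability $f$. For $i\in S$, define
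$$Z_i=\sum_{a\in A\setminus\{i\}}x_a\langle u_a,u_i\rangle.$$
Its mean is $f\lambda x_i$ and its variance is at most $f\eta$. By (7) and Chebyshev's inequality,
$$\Pr\Big[|Z_i|<\frac{f\alpha}{4\sqrt L}\Big]\le\frac{16L\eta}{f\alpha^2}\le f.$$

Let $B$ consist of $A$ and the indices for which this event occurs. Since $\mathbb E|B|\le2ft$, we may fix an outcome with $|B|\le2ft$. Put $y=\sum_{a\in A}x_au_a$. The set $A$ is a proper subset of $S$, so minimality gives $\|y\|\le\sqrt2$. For $i\in S\setminus B$,
$$|\langle u_i,y\rangle|\ge\frac{f\alpha}{4\sqrt L}\ge4\sqrt\eta.$$

Round the coefficients of $y$ toward zero to multiples of $\sqrt\eta/L$, and call the result $y'$. Each rounded coefficient has at most $\eta^{-2}$ possible values. We have $\|y-y'\|\le\sqrt\eta$ and $\|y'\|\le2$. Thus, for $i\in S\setminus B$,
$$|\langle u_i,y'\rangle|\ge3\sqrt\eta>\sqrt\eta\,\|y'\|.$$
By hypothesis, $S\setminus B$ lies in a list of size at most $N^{\gamma/8}$ determined by $y'$.

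*Sampling.* A critical set is specified by the size of $B$, the set $B$, its rounded coefficients (zero outside $A$), and elements of the resulting list. The number of critical sets of size $t$ is therefore at most
$$t\cdot N^{2ft}\cdot\eta^{-2t}\cdot N^{\gamma t/8}\le tN^{3\gamma t/8}.$$

Keep each vector independently with probability $N^{-\gamma/2}$. The expected number of surviving critical sets is at most $\sum_{t\ge2}tN^{-\gamma t/8}=o(1)$. The number of surviving vectors is binomial with mean at least $N^{1-5\gamma/8}$, so it exceeds $N^{1-\gamma}$ with probability $1-o(1)$. ∎

**Corollary 13.** *Fix $\gamma\in(0,1/2]$ and let $N$ be sufficiently large. Suppose that a binary code of size $N$ has $T$-wise distance at least $1/2-\eta/4$, where $\eta\in(0,1)$ and $2/\eta\le T\le N^{\gamma/16}$. Then, for every $\alpha\in(0,1)$, it has a subcode of size at least $N^{1-\gamma}$ whose embedding has RIP of order $\lfloor2^{-16}\gamma^2\alpha^2/\eta\rfloor$ with constant $\alpha$.*

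*Proof.* By (2), the mean of any $T$ normalized codewords has squared norm at most $\eta$. So, for any unit vector $y$, fewer than $T$ of them have inner product above $\sqrt\eta$ with $y$. The same holds for $-y$. Since $2T\le N^{\gamma/8}$ and $\eta\ge N^{-\gamma/16}$, Theorem 12 applies. ∎

Conversely, RIP of order $L$ gives $L$-wise distance $1/2-O(1/L)$, by (2). In this range of parameters, average distance and RIP are therefore equivalent up to constants and passage to a large subcode.

## VII. Conclusion

The reduction of [5] goes from RIP to average distance, and from average distance to list decoding. We have shown that the first step can be reversed on a large subcode. The second cannot: radius $1/2-\epsilon$ guarantees RIP order $\Theta(1/\epsilon)$ and no more, even for codes near capacity and after arbitrary linear maps.

Three questions remain. Theorem 11 does not cover reductions that also use the index of a codeword, combine several codewords, or inspect the encoder. Can such reductions relate the two explicit construction problems? Does Theorem 9 hold for all linear maps, as Theorem 5 does? Finally, can the subcode in Corollary 13 be found deterministically in time polynomial in the size of the matrix? That would reduce the construction of RIP matrices, in the range of the corollary, to the construction of codes with good average distance at one large list size.

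## References

[1] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," FOCS, 2019.

[2] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, 2011.

[3] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," preprint, 2025.

[4] J. Cahill, X. Chen, and R. Wang, "The gap between the null space property and the restricted isometry property," *Linear Algebra Appl.*, 2016.

[5] M. Cheraghchi, "Coding-theoretic methods for sparse recovery," arXiv:1110.0279, 2011.

[6] M. Cheraghchi, V. Guruswami, and A. Velingker, "Restricted isometry of Fourier matrices and list decodability of random linear codes," *SIAM J. Comput.*, 2013.

[7] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," preprint, 2013.

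[8] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005. (The origin of RIP.)

[9] P. Elias, "List decoding for noisy channels," MIT Research Laboratory of Electronics, Technical Report 335, 1957. (An origin of list decoding.)

[10] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy," *IEEE Trans. Inf. Theory*, 2008.

[11] V. Guruswami and A. Rudra, "The existence of concatenated codes list-decodable up to the Hamming bound," *IEEE Trans. Inf. Theory*, 2010.

[12] D. Kleitman and K. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[13] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] D. Mubayi and J. Verstraëte, "A note on pseudorandom Ramsey graphs," *J. Eur. Math. Soc.*, 2024.

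[16] E. Porat and A. Rothschild, "Explicit non-adaptive combinatorial group testing schemes," ICALP, 2008.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.

[18] M. Wootters, "On the list decodability of random linear codes with large error rates," STOC, 2013.

[19] Z. Xun and D. Zuckerman, "Near-optimal averaging samplers and matrix samplers," arXiv:2411.10870, 2024.
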